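# The Attractive 2-Cover Can Make Belief Propagation Exponentially Slower

Claude

*Autonomous unpublished manuscript*

## Abstract

Ruozzi and Jebara proposed running belief propagation (BP) on an attractive 2-cover of a pairwise binary graphical model. In their experiments, this converged more reliably than BP on the model itself. We show that the advantage cannot be turned into a general guarantee. We consider damped BP that updates every message once per sweep, in a fresh uniformly random order. For every $\lambda_0<1$, we construct models with $n$ edges, bounded couplings and fields, and a bounded number of high-degree vertices that behave as follows for all damping factors in $[0,\lambda_0]$. On the model, BP converges from every initialization at a geometric rate independent of $n$, and it returns the log partition function up to an exponentially small error. On the cover, BP started from independent symmetric random messages oscillates for $e^{\Omega(n)}$ sweeps, with any prescribed probability less than one.

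## 1 Introduction

Belief propagation is a standard method for estimating the partition function of a graphical model, but on graphs with cycles its messages can oscillate [1]. The usual remedies are to damp the updates, to perform them one at a time, and to randomize their order and starting values.

Ruozzi and Jebara [2] suggested changing the model as well. They associate to each pairwise binary model $G$ a 2-cover $G^2$ without frustrated cycles, and they prove that $Z(G^2)\ge Z(G)^2$. They then run damped, asynchronous BP on $G^2$ from a random initialization. On most of their test families, it converged much more often than BP on $G$. It is natural to ask for a theorem behind this observation. Does the scheme always converge in polynomial time? Failing that, does it at least converge quickly whenever BP on $G$ does?

In this work, we answer both questions in the negative when each sweep updates the messages in a new random order. For any upper limit $\lambda_0<1$ on the damping factor, we construct models with $n$ edges on which BP has a unique, nearly exact fixed point. From any initialization, BP finds it to a fixed accuracy in a constant expected number of sweeps. On the cover, randomly initialized BP needs $e^{\Omega(n)}$ sweeps to meet a sufficiently small fixed tolerance, with probability as close to one as desired. Throughout that time, one of its beliefs swings between almost zero and almost one. The couplings and fields are bounded, although the degrees are not.

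The classical sufficient conditions for convergence [3, 4] depend only on the computation tree, so they do not distinguish a model from its covers. For attractive models whose fields all have the same sign, Dembo and Montanari [5] and Koehler [6] prove convergence from suitable nonnegative initializations. Koehler also gives polynomial lower bounds on the rate and observes that the initialization matters. Watanabe [7] gives a Gaussian model on which BP is unstable for every damping factor. We know of no earlier exponential lower bound for BP on attractive models with bounded couplings when both the initialization and the update order are random.

Two ideas from the study of monotone systems are close to ours. Melliti et al. [8] double a Boolean network to make it monotone, and they obtain fixed points that can be reached only by exponentially many updates. Their result concerns a designated fixed point and does not bound the time to reach some fixed point. Takáč [9] showed that time-periodic monotone systems can have stable oscillations whose period is a multiple of the forcing period, in contrast to Hirsch's generic convergence theorem for autonomous systems [10]. Our oscillation is of this kind. The periodic forcing comes from the sweeps themselves, and shuffling them does not remove it.

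## 2 Prerequisites

This section fixes the models, the cover, and the version of BP to which our results apply.

### 2.1 Pairwise Binary Graphical Models

We write a model on a simple graph $G=(V,E)$ in Ising form,
$$f(x)=\prod_{i\in V}e^{h_ix_i}\prod_{(i,j)\in E}(1+\beta_{ij}x_ix_j),\qquad x\in\{-1,1\}^V,$$
with fields $h_i\in\mathbb R$ and edge weights $\beta_{ij}\in(-1,1)$. The partition function is $Z(G)=\sum_x f(x)$. The sign of a path or cycle is the sign of the product of its weights. A family of models is **bounded** if the fields and the couplings $\operatorname{atanh}\beta_{ij}$ are uniformly bounded.

### 2.2 The Attractive 2-Cover

**Definition 2.1** ([2]). *The cover $G^2$ has two copies $i_1,i_2$ of each vertex $i$. An edge $(i,j)$ of nonnegative weight lifts to $(i_1,j_1)$ and $(i_2,j_2)$. An edge of negative weight lifts to $(i_1,j_2)$ and $(i_2,j_1)$. All copies inherit the original fields and weights.*

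Negating the variables on the second sheet makes every weight of $G^2$ nonnegative. In this sense, $G^2$ is attractive.

### 2.3 Belief Propagation with Shuffled Sweeps

We write a normalized message as $m_{i\to j}(x_j)=(1+\nu_{i\to j}x_j)/2$ with $\nu_{i\to j}\in(-1,1)$. For a damping factor $\lambda\in[0,1)$, let $p=1-\lambda$. A damped update averages the old and new normalized messages:
$$\nu_{i\to j}\leftarrow\lambda\,\nu_{i\to j}+p\,\beta_{ij}\tanh\big(S_i-\operatorname{atanh}\nu_{j\to i}\big),\qquad S_i=h_i+\sum_{u\in\partial i}\operatorname{atanh}\nu_{u\to i}.$$
The belief that $x_i=1$ is $(1+\tanh S_i)/2$. At a fixed point, BP estimates $\log Z$ by the negative Bethe free energy of its vertex and edge beliefs [11].

A **sweep** updates each message once, in a uniformly random order independent of everything else. Equivalently, in sweep $r$ each message is updated at an independent uniform time in $(r-1,r)$. We use this continuous time scale throughout.

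A **random initialization** draws the values $\nu_{i\to j}$ independently from a fixed bounded density on $(-1,1)$ that is symmetric about zero. For example, one may draw the two entries of each message uniformly from $[0,1]$ and normalize.

## 3 Signals on Paths

Our models consist of a few hubs with many paths attached. BP is linear along each path, which lets us compute how quickly it carries a signal.

### 3.1 Lanes

A **lane** is a directed path, possibly closed, whose interior vertices have degree two and zero field. If its edge weights are $\beta_1,\dots,\beta_\ell$, then its messages $y_1,\dots,y_\ell$ are updated by
$$y_1\leftarrow\lambda y_1+p\beta_1z,\qquad y_i\leftarrow\lambda y_i+p\beta_iy_{i-1}\quad(i\ge2).$$
Here $z=z(t)\in[-1,1]$ is the hyperbolic tangent in the update of the first message. We call $z$ the **drive** and $y_\ell$ the **output**, and we put $\gamma=\prod_i\beta_i$.

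For the analysis, attach to each update an independent coin that *accepts* it with probability $p$. Write $\mathbb P_c$ and $\mathbb E_c$ for averages over the coins alone. Let $A(s,t)$ be the largest $j$ such that $y_1,\dots,y_j$ have accepted updates at increasing times in $(s,t]$. We extend the lane by fictitious messages so that $A$ is not capped at $\ell$.

Given $t$, go back to the last accepted update of $y_\ell$, then to the last accepted update of $y_{\ell-1}$ before that, and so on. Let $\sigma$ be the time of the update of $y_1$ reached in this way, with $\sigma=-\infty$ if there is none.

**Lemma 3.1.** *Fix the update times, and let $0\le s\le t$. Then $\sigma>s$ if and only if $A(s,t)\ge\ell$, and*
$$y_\ell(t)=\gamma\,\mathbb E_c\big[z(\sigma)\mathbf 1\{\sigma>s\}\big]+\xi. \tag{1}$$
*The term $\xi$ is a linear combination of $y_1(s),\dots,y_\ell(s)$. Its coefficients do not depend on the drive or the message values, and their absolute values sum to at most $\mathbb P_c(\sigma\le s)$. If $(s,t]$ contains $r$ complete sweeps, then $\mathbb P_c(\sigma\le s)\le\mathbb P(\mathrm{Bin}(r,p)<\ell)$.*

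*Proof.* The backward trace uses the latest possible times, so it stays in $(s,t]$ exactly when some increasing chain does.

Regard $z$ as a given function. A damped update is the average, over its coin, of a full update and no update, and both are affine maps. Hence $y_\ell(t)$ is the average of the value obtained by performing only the accepted updates after time $s$, each in full. That value is $\gamma z(\sigma)$ if $\sigma>s$. Otherwise it is some $y_i(s)$ multiplied by a product of weights.

Finally, in every complete sweep, the next message needed to extend the longest chain receives an accepted update with probability $p$. $\square$

In particular, the output is monotone in the drive, in the direction given by the sign of $\gamma$.

### 3.2 The Speed of a Signal

The next computation is familiar from exclusion processes with shuffled updates [12].

**Lemma 3.2.** *The variable $A(s,t)$ is a sum of independent terms, one for each sweep that meets $(s,t]$. If the intersection has length $u$, then the corresponding term is at least $j$ with probability $(pu)^j/j!$. Consequently, with $v=e^p-1$, every integer $r\ge1$ satisfies*
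$$\mathbb EA(0,r)=rv,\qquad \mathbb EA\big(\tfrac12,r+\tfrac12\big)=rv-(e^{p/2}-1)^2. \tag{2}$$

*Proof.* Each message is updated once per sweep. The chain therefore gains at least $j$ steps exactly when the next $j$ messages have accepted updates inside the intersection, in the correct order. This has probability $(pu)^j/j!$, independently of earlier sweeps. The mean gain is $e^{pu}-1$, and summing gives (2). $\square$

Over the same length of time, a signal that leaves at a sweep boundary thus travels farther on average than one that leaves in the middle of a sweep. A hub that averages over many lanes can detect the difference and use it to keep time.

## 4 Separating $G$ from $G^2$

We can now state the main result.

**Theorem 4.1.** *For all $\lambda_0\in[0,1)$ and $\delta>0$, there are constants $c,C,\varepsilon>0$, a positive integer $k$, and an infinite bounded family of models $G$ with the following properties. Let $n$ be the number of edges of $G$, and run BP with shuffled sweeps and any damping factor $\lambda\in[0,\lambda_0]$.*

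1. *On $G$, BP has a unique fixed point. Its beliefs and its estimate of $\log Z(G)$ are correct to within $e^{-cn}$. From every initialization and for every $\varepsilon'\in(0,1)$, the expected number of sweeps after which all messages stay within $\varepsilon'$ of the fixed point is at most $C\log(2/\varepsilon')$.*

2. *On $G^2$, from a random initialization and for all sufficiently large $n$, the following holds with probability at least $1-\delta$. Each of the first $e^{cn}$ sweeps changes some message by at least $\varepsilon$. Moreover, there is a vertex whose belief after $jk$ sweeps, for $2\le j\le e^{cn}$, is at least $1-e^{-cn}$ when $j$ is even and at most $e^{-cn}$ when $j$ is odd.*

### 4.1 The Construction

Let $p_0=1-\lambda_0$, and let $k$ be a large integer depending only on $p_0$. Set
$$\Delta=p_0^2/4,\qquad Q=\lceil5/p_0\rceil,\qquad\eta=k^{-6},\qquad\theta=1-\eta^3.$$
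For a real number $L\in[kp_0/2,\,2k]$, define a ramp and two distributions on path lengths:
$$W(x)=\min\{1,\max\{0,\tfrac12+2x/L\}\},$$
$$w_\ell=W(\ell-L)-W(\ell-1-L),\qquad w'_\ell=W(\ell-3L)-W(\ell-1-3L).$$
Both distributions are supported on lengths between $3$ and $8k$.

**Definition 4.2.** *The model $G_{L,N}$ has three hubs $a,b,o$ and the following internally disjoint paths. A **tail** is a path from a hub to a new leaf.*

- *Each of $a$ and $b$ has $QN$ positive triangles, $QN$ negative triangles, and $3N$ positive tails of length three.*
- *Each of $a$ and $b$ is joined to $o$ by $N$ positive paths of length three, called **links**.*
- *For each $\ell$, the hub $o$ lies on $\lfloor Nw_\ell/2\rfloor$ negative cycles of length $\ell$, called **petals**.*
- *The hub $o$ has $2N$ positive tails of length three. For each $\ell$, it also has $\lfloor2Nw'_\ell\rfloor$ negative tails of length $\ell$, called **long tails**.*

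*The two end edges of every path have weight $\eta$, and the other edges have weight $\theta$. On a negative path, one weight is negated. Each leaf has field $\operatorname{atanh}\theta$, and all other fields are zero.*

Each path carries two lanes, one in each direction. A lane that starts at a leaf has the constant drive $\theta$.

The hub $o$ is an oscillator. Its petals return its own signal with the opposite sign after a delay, and its tails supply a starting pulse that later cancels.

The hubs $a$ and $b$ act as brakes. On $G$, their positive and negative triangles cancel, so the tails drive both hubs to $+1$ and the links hold $o$ in place. On $G^2$, the negative triangles join the two sheets. If the two copies of $a$ start with opposite signs, then all of their triangles reinforce the disagreement. When $b$ splits in the opposite direction, the links cancel and the oscillator is released.

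### 4.2 Properties of the Construction

**Theorem 4.3.** *For every $L\in[kp_0/2,2k]$, every $p\in[p_0,1]$, and all sufficiently large $N$, the model $G_{L,N}$ satisfies part 1 of Theorem 4.1, with constants depending only on $p_0$.*

**Theorem 4.4.** *Suppose that $p\in[p_0,1]$ and*
$$\Delta/8\le k(e^p-1)-L\le\Delta/4. \tag{3}$$
*Then, for all sufficiently large $N$, the conclusions of part 2 of Theorem 4.1 hold on $G_{L,N}^2$ with probability at least $1/17$. Here $\varepsilon=\eta^5$, and $c$ depends only on $p_0$.*

These theorems are proved in Appendices B and C. Condition (3) places the center $L$ of the petal lengths strictly between the two means in (2) for $r=k$. As a result, if $o$ changes sign during the second half of a sweep, it does so again during the second half of the sweep $k$ steps later. Timing errors do not accumulate.

*Proof of Theorem 4.1.* Choose $m$ with $(16/17)^m\le\delta$. Let $G$ be the disjoint union of $m$ copies of $G_{L,N}$ for each multiple $L$ of $\Delta/8$ in $[kp_0/2,2k]$. The number of components does not depend on $N$, so $n=\Theta(N)$ and part 1 follows from Theorem 4.3.

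For every $p\in[p_0,1]$, one of the chosen values of $L$ satisfies (3). The runs of BP on the covers of its $m$ copies are independent, so part 2 follows from Theorem 4.4. $\square$

### 4.3 Scope of the Lower Bound

Theorem 4.1 is a worst-case statement about the iteration of Section 2.3. The hubs have degree $\Theta(n)$, and the constants $c$ and $\varepsilon$ are very small. The theorem is therefore consistent with the experiments in [2]. It also leaves untouched the partition function inequalities proved there and the use of the approximation scheme of Weller and Jebara [13] on $G^2$.

Some assumption on the initialization is necessary. After the second sheet is negated, every update on $G^2$ is order preserving. By a standard argument, a run started from maximal messages then decreases to a fixed point, which need not be the Bethe optimum. Our result shows that restarting at random to look for other fixed points can take exponential time, even when inference on the original model is easy.

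# Supplemental Appendix

We first take $k$ large in terms of $p_0$ and then let $N$ grow. Unless stated otherwise, the constants in $O(\cdot)$ depend only on $p_0$, and not on $k$ or $N$. The constants in $\Omega(N)$ may also depend on $k$.

For a hub $u$, write $F_u(t)=S_u(t)/(N\eta^2)$. The rounding in Definition 4.2 contributes $O(k/N)$ to the estimates of $F_o$ below, and we absorb it into $O(\eta^2)$. Every lane has $|\gamma|=\eta^2\theta^{\ell-2}=\eta^2+O(\eta^4)$. Finally, let $R=\lceil20k/p_0\rceil$.

## A Estimates for a Single Lane

**Lemma A.1.** *Let $y$ be the output of a lane of $G_{L,N}$ or $G_{L,N}^2$.*

(i) *After $r$ updates of $y$, we have $|y|\le\lambda^r|y(0)|+(1-\lambda^r)\eta$. In particular, $|y(t)|\le2\eta$ for $t\ge k$.*

(ii) *Let $T=k$ if the lane has length three, and $T=R$ otherwise. For $t\ge T$ and any sweep orders, $\mathbb P_c(\sigma\le t-T)\le\eta^4$ and $|y(t)|\le\eta^2+\eta^4$. If the drive is within $\eta^2$ of $z_0\in\{-1,1\}$ during $(t-T,t)$, then*
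$$y(t)=\operatorname{sgn}(\gamma)\,\eta^2z_0+O(\eta^4).$$

(iii) *Suppose that the initialization is random and the drive is replaced by a deterministic function. Conditionally on the update times,*
$$\mathbb E\operatorname{atanh}y(t)=\rho\,\gamma\,\mathbb E_c[z(\sigma)\mathbf 1\{\sigma>0\}]$$
*for some $\rho\in[1,2/p_0]$. If $t\ge k$, then $\rho=1+O(\eta^2)$.*

*Proof.* Part (i) holds because the last edge has weight $\pm\eta$.

For (ii), both $\mathbb P(\mathrm{Bin}(k-1,p)<3)$ and $\mathbb P(\mathrm{Bin}(R-1,p)<8k)$ are exponentially small in $k$, and hence at most $\eta^4$. Now apply Lemma 3.1.

For (iii), write (1) with $s=0$ as $y=\alpha+\xi$. Given the update times, $\alpha$ is fixed and $\xi$ is symmetric, so
$$\mathbb E\operatorname{atanh}y=\tfrac12\,\mathbb E\big[\operatorname{atanh}(\xi+\alpha)-\operatorname{atanh}(\xi-\alpha)\big].$$
If $y$ has not yet been updated, then $\alpha=0$. Otherwise, part (i) applied to the drives $z$ and $-z$ gives $|\xi\pm\alpha|\le\lambda+p\eta\le1-p_0/2$. For $t\ge k$ it gives $|\xi\pm\alpha|\le2\eta$. The mean value theorem completes the proof. $\square$

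## B Proof of Theorem 4.3

We first show that the triangles cancel on $G$. This needs an argument because their drives depend on their own update times. Let $D(t)$ be the sum of the outputs of the $4QN$ triangle lanes at $a$, divided by $N\eta^2$.

**Lemma B.1.** *Let $t_0\ge R$ be an integer. Conditionally on any history up to time $t_0$, with probability at least $3/4$ we have $|D(t)|\le1/2$ for all $t\in[t_0+k,t_0+2k]$.*

*Proof.* Fix $t$ in this interval. Divide each of the $2k$ sweeps after $t_0$ into $\lceil\eta N\rceil$ equal cells. For a triangle lane $j$, let $s_j$ be its sign, and let $\mu_j(B)=\mathbb P_c(\sigma_j\in B)$ for each cell $B$. The vectors $\mu_j$ are independent and identically distributed. Also $\sum_B\mu_j(B)\le1$ and $\sum_js_j=0$.

Let $Y_B$ count the updates during $B$ of messages entering $a$. These messages have absolute value at most $2\eta^2$ by Lemma A.1(ii). Every drive leaving $a$ during $B$ is therefore within $O(\eta^2(1+Y_B))$ of a common number, the value of $\tanh S_a$ at the start of $B$. Applying (1) with $s=t_0$ gives
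$$N|D(t)|\le\sum_B\Big|\sum_js_j\mu_j(B)\Big|+O(\eta^2)\sum_j\sum_B\mu_j(B)(1+Y_B)+O(\eta^2N).$$

The weight $\mu_j(B)$ vanishes unless the first message of lane $j$ is updated in $B$, so $\mathbb E\mu_j(B)^2\le1/(\eta N)$. Each sum $\sum_js_j\mu_j(B)$ thus has mean zero and variance $O(1/\eta)$. There are $O(k\eta N)$ cells, so the first term has expectation $O(k\sqrt\eta\,N)$.

Lane $j$ contributes at most one to $Y_B$. The rest of $Y_B$ is independent of $\mu_j$ and has mean $O(1/\eta)$. The second term therefore has expectation $O(\eta N)$. Altogether, $\mathbb E|D(t)|=O(k\sqrt\eta)$.

Now place a mesh of spacing $1/(200Q)$ on $[t_0+k,t_0+2k]$. By Markov's inequality, $|D|\le1/4$ at all mesh points except with probability $O(k^2\sqrt\eta)=O(1/k)$. With probability tending to one as $N\to\infty$, each mesh interval contains at most $N/25$ updates of triangle outputs. Each such update changes $D$ by at most $4/N$, and $1/4+4/25<1/2$. $\square$

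*Proof of Theorem 4.3.* **The hubs freeze.** For $t\ge R$, Lemma A.1(ii) applied to the tails and links gives
$$F_a(t)\ge3-1-|D(t)|-O(\eta^2).$$
On the event of Lemma B.1, we have $F_a\ge1$ for $k$ consecutive time units. For large $N$, all drives leaving $a$ are then within $\eta^2$ of $1$ during that time. As long as this has held for the preceding $k$ time units, Lemma A.1(ii) gives $D=O(\eta^2)$. By induction over the updates, $F_a\ge1$ holds forever.

The same argument applies to $b$. Each successive block of $2k$ sweeps therefore freezes both hubs with conditional probability at least $1/2$.

After $k$ more sweeps, the links contribute $2+O(\eta^2)$ to $F_o$. The tails contribute $O(\eta^2)$, and the petals contribute at least $-1-O(\eta^2)$. Hence, after an expected time of at most $R+5k$,
$$F_a,\ F_b,\ F_o\ge1/2\quad\text{at all later times.} \tag{4}$$

**The messages converge.** A fixed point $\nu^*$ exists by Brouwer's theorem. The run started at $\nu^*$ is constant, so $\nu^*$ also satisfies (4). Let $d(t)=\|\nu(t)-\nu^*\|_\infty$.

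Once (4) holds, the bound $\tanh'(x)\le4e^{-2x}$ shows that each drive differs from its value at $\nu^*$ by at most $O(Ne^{-N\eta^2})\,d(t)\le d(t)/4$. Thus no update increases $d$. Apply Lemma 3.1 to the difference of the two runs, on every initial segment of every lane. This gives
$$d(t+R)\le(1/4+\eta^4)\,d(t)\le d(t)/2,$$
which proves the convergence bound and the uniqueness of $\nu^*$.

**The fixed point is nearly exact.** Sum $f$ over all variables other than the hubs. The cycles contribute constants, the tails contribute fields, and the links contribute couplings. Up to an additive constant, the logarithm of the resulting weight is
$$N\eta^2\big[\,3(x_a+x_b)+x_o(x_a+x_b)+O(\eta^2)\,\big].$$
So $x_a=x_b=x_o=1$ with probability $1-e^{-\Omega(N)}$.

Conditioning on this event leaves a model on disjoint paths. For that model, the Bethe formula is exact, and the marginals are the beliefs obtained by setting every drive leaving a hub to $1$. By (4), these drives are within $e^{-\Omega(N)}$ of $1$ at $\nu^*$. All vertex and edge beliefs at $\nu^*$ are therefore within $e^{-\Omega(N)}$ of the conditional marginals, and hence of the true marginals.

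The Bethe free energy is a sum of $O(kN)$ energy, entropy and mutual information terms. Each is Hölder continuous in the beliefs, uniformly in $N$. The estimate of $\log Z$ thus also has error $e^{-\Omega(N)}$. $\square$

## C Proof of Theorem 4.4

We work on $G_{L,N}^2$ with the original signs. A positive triangle lane returns to the hub that it left. A negative triangle lane or a petal lane runs from one copy of its hub to the other. The links join $a_i$ and $b_i$ to $o_i$.

### C.1 The Brakes Cancel

Put $\chi(a_1)=\chi(b_2)=1$ and $\chi(a_2)=\chi(b_1)=-1$.

**Lemma C.1.** *With probability at least $1/16-o(1)$, every drive leaving $u$ is within $\eta^2$ of $\chi(u)$ at all times, for each $u\in\{a_1,a_2,b_1,b_2\}$.*

*Proof.* The initialization has a bounded density, so with probability $1-o(1)$ every initial message satisfies $|\operatorname{atanh}\nu|\le\log^2N$. By Lemma A.1(i), the outputs then satisfy this bound forever. It is therefore enough to show that
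$$\chi(u)S_u(t)\ge N^{0.48}\quad\text{for all four hubs and all }t\ge0. \tag{5}$$
The four values $S_u(0)$ are independent. By the central limit theorem, $\chi(u)S_u(0)\ge2N^{0.48}$ for all four with probability $1/16-o(1)$.

Fix $u$. For each lane $j$ entering $u$, let $\hat y_j$ be its output with the same initial messages and update times, but with a constant drive. A triangle lane that starts at $u'$ receives the drive $\chi(u')(1-\eta^2)$. Note that its sign times $\chi(u')$ equals $\chi(u)$. Each tail and link receives the drive $-\chi(u)$. Let
$$\hat S(t)=\chi(u)\sum_j\operatorname{atanh}\hat y_j(t).$$
Then $\hat S(0)=\chi(u)S_u(0)$. By monotonicity, $\chi(u)S_u\ge\hat S$ up to and including the first time that (5) fails.

Let $q(t)=\mathbb P(A(0,t)\ge3)$, which is at least $(p_0\min\{t,1\})^3/6$. There are $4QN$ triangle lanes and $4N$ other lanes entering $u$, all of length three. Lemma A.1(iii) gives
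$$\mathbb E\hat S(t)\ge N\eta^2q(t)\,(2Q-8/p_0)\ge N\eta^2q(t). \tag{6}$$

During one sweep, the increment of $\hat S$ up to phase $x$ has the form $\sum_jX_j\mathbf 1\{U_j\le x\}$. The pairs $(X_j,U_j)$ are independent, and each $U_j$ is uniform on $[0,1]$. By Lemma A.1(i), $\mathbb E[X_j^2\mid U_j]\le C_0$ for a constant $C_0$ that depends only on the initial density. Symmetrization, followed by Doob's inequality with the terms ordered by $U_j$, gives
$$\mathbb E\sup_{x\le\tau}\Big|\sum_j\big(X_j\mathbf 1\{U_j\le x\}-\mathbb E[X_j\mathbf 1\{U_j\le x\}]\big)\Big|=O\big(\sqrt{C_0N\tau}\big).$$

Take $\tau=N^{-0.1}$, and note that $\mathbb E\hat S(0)=0$. With probability $1-o(1)$, the quantity $|\hat S(t)-\hat S(0)-\mathbb E\hat S(t)|$ is at most $N^{0.48}$ on $[0,\tau]$ and at most $N^{0.6}$ on $[0,k]$. By (6), the mean is nonnegative on $[0,\tau]$ and at least $\eta^2p_0^3N^{0.7}/6$ on $[\tau,k]$. On the intersection of these events for the four hubs, (5) holds through time $k$.

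From then on, as long as (5) has held, Lemma A.1(ii) gives $\chi(u)F_u\ge4Q-4-O(\eta^2)\ge1$. So (5) never fails. $\square$

On the event of Lemma C.1, for all $t\ge k$, the links contribute $O(\eta^2)$ to $F_{o_i}(t)$. The tails of length three contribute $2+O(\eta^2)$.

### C.2 The Oscillator Keeps Time

Define
$$K(s,t)=\sum_\ell w_\ell\,\mathbb P(A(s,t)\ge\ell)=\mathbb E\,W(A(s,t)-L),$$
$$K'(t)=\sum_\ell w'_\ell\,\mathbb P(A(0,t)\ge\ell)=\mathbb E\,W(A(0,t)-3L).$$
Both functions are nondecreasing in $t$, and $K(s+1,t+1)=K(s,t)$. Let $\kappa=\Delta/(16k)$, which is much larger than $\eta^2$.

**Lemma C.2.** *Under (3), the following bounds hold.*

(i) *$K(0,k)$ and $K'(3k)$ are at least $\frac12+\kappa$.*

(ii) *$K(\frac12,k+\frac12)$ and $K'(3k-\frac12)$ are at most $\frac12-\kappa$.*

(iii) *$K(s,t)\le\eta^2$ if $t-s\le k/2+1$, and $K(s,t)\ge1-\eta^2$ if $t-s\ge3k/2$. Also $K'(t)\ge1-\eta^2$ if $t\ge7k/2$.*

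*Proof.* Suppose that $t-s\le4k$. Lemma 3.2 and (3) give $\mathbb EA(s,t)=L(t-s)/k+O(1)$. Bernstein's inequality gives $\mathbb P(|A-\mathbb EA|\ge x)\le2e^{-c_1x}$ for $x\ge L/5$, where $c_1>0$ depends only on $p_0$. Since $W$ rises from $0$ to $1$ on $[-L/4,L/4]$, part (iii) follows from this bound and monotonicity in $t$.

In (i) and (ii), the argument of $W$ has mean $O(1)$. By the same tail bound, replacing $W(x)$ with $\frac12+2x/L$ changes the expectation by at most $\eta^2$.

By (2) and (3), both means in (i) are at least $\Delta/8$. Both means in (ii) are at most $-\Delta/4$, because $(e^{p/2}-1)^2\ge\Delta$ and $\mathbb EA(0,3k-\frac12)\le\mathbb EA(\frac12,3k+\frac12)$. Finally, $L\le2k$ gives $2(\Delta/8)/L\ge2\kappa$. $\square$

Let $I_2=[k,3k-\frac12]$, and let $I_j=[jk,(j+1)k-\frac12]$ for $j\ge3$.

**Lemma C.3.** *There is a constant $c_2>0$, independent of $N$, such that on the event of Lemma C.1, outside a set of probability $o(1)$,*
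$$(-1)^jF_{o_i}(t)\ge\kappa\qquad\text{for }i\in\{1,2\},\quad t\in I_j,\quad 2\le j\le e^{c_2N}. \tag{7}$$

*Proof.* Fix $i$ and $j$. Rerun each petal lane entering $o_i$ with a deterministic drive $\hat z$, keeping its initial messages and update times. Choose $(-1)^{j-1}\hat z$ to be $1-\eta^2$ on $I_{j-1}$ and $-1$ elsewhere, where $I_1$ is empty. Let $\hat F(t)$ be $2$ plus the normalized contributions of these lanes and of the long tails.

Suppose that the event of Lemma C.1 occurs and that (7) holds on $I_{j-1}$ for both copies of $o$. The petals are negative, so monotonicity gives
$$(-1)^jF_{o_i}(t)\ge(-1)^j\hat F(t)-O(\eta^2)\qquad(t\in I_j). \tag{8}$$

We next bound the unconditional mean of $\hat F$. By Lemma A.1(iii), the long tails contribute $-2K'(t)+O(\eta^2)$. The mean contribution of the petals, multiplied by $(-1)^j$, is at least $2P(t)-1-O(\eta^2)$. Here $P(t)$ is the probability that $\sigma\in I_{j-1}$, averaged over the petal lengths. Thus $P=0$ for $j=2$, and
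$$P(t)=K(\min I_{j-1},\,t)-K(jk-\tfrac12,\,t)\qquad(j\ge3).$$
By Lemma C.2(iii), up to an error of $O(\eta^2)$,
$$(-1)^j\,\mathbb E\hat F(t)\ \ge\ \begin{cases}1-2K'(t),&j=2,\\ 2\big[K'(t)-K(3k-\frac12,t)\big]-1,&j=3,\\ 2\big[K((j-1)k,t)-K(jk-\frac12,t)\big]-1,&j\ge4.\end{cases}$$
The first expression is at least $2\kappa$ on $I_2$ by Lemma C.2(ii). For the other two, Lemma C.2 gives two cases.

- If $t\le jk+k/2$, the first term in the bracket is at least $\frac12+\kappa$ and the second is at most $\eta^2$.
- If $t\ge jk+k/2$, the first term is at least $1-\eta^2$ and the second is at most $\frac12-\kappa$.

Hence $(-1)^j\,\mathbb E\hat F\ge2\kappa-O(\eta^2)$ throughout $I_j$.

The quantity $N\eta^2(\hat F(t)-2)$ is a sum of at most $3N$ independent terms, each of absolute value at most $1/2$. Place a mesh of spacing $\kappa\eta^2/24$ on $I_j$, starting at its left endpoint. By Hoeffding's inequality, $\hat F$ is within $\kappa/4$ of its mean at every mesh point, except with probability $e^{-\Omega(N)}$. With a failure probability of the same form, each mesh interval contains at most $\kappa\eta^2N/4$ updates of these terms. In that case $\hat F$ moves by at most $\kappa/4$ within each interval.

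Therefore $(-1)^j\hat F\ge3\kappa/2-O(\eta^2)$ on all of $I_j$, except with probability $e^{-\Omega(N)}$, uniformly in $j$. These events involve only the deterministic drives. For small $c_2$, a union bound shows that they hold for both $i$ and all $j\le e^{c_2N}$ with probability $1-o(1)$. Then (7) follows from (8) by induction on $j$. $\square$

### C.3 No Sweep Meets the Tolerance

*Proof of Theorem 4.4.* Assume the events of Lemmas C.1 and C.3. Since $jk\in I_j$, inequality (7) proves the claim about beliefs at the vertex $o_1$.

Suppose that some sweep $r\le e^{c_2N}$ changes every message by less than $\varepsilon=\eta^5$. The update rule then gives $|y_i(r)-\beta_iy_{i-1}(r)|\le3\varepsilon/p_0$ along every lane. The same bound holds for $|y_1(r)-\beta_1z|$, where $z$ is the drive used in that sweep. Lanes have length at most $8k$, so every output satisfies
$$y(r)=\gamma z+O(\eta^4). \tag{9}$$
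We rule this out in three cases.

*Case 1: $r\le k$.* By (9), every long tail entering $o_1$ has output $-\eta^2+O(\eta^4)$. Consider (1) with $s=0$ for one such tail. Given the update times, $\xi\ge0$ with probability at least $1/2$. The tail has length at least $11L/4$, so $\mathbb P(\sigma>0)$ is exponentially small in $k$. By Markov's inequality, $\mathbb P_c(\sigma>0)\le1/2$ with probability at least $2/3$.

Each long tail thus has output at least $-\eta^2/2$ with probability at least $1/3$, independently of the others. There are at least $N$ of them, so this case has total probability at most $k(2/3)^N$.

*Case 2: $[r-1,r]\subseteq I_j$ for some $j$.* By (9), the long tails cancel the short tails up to $O(\eta^2)$, and the links contribute $O(\eta^2)$. By (7), the petal drives are within $\eta^2$ of $(-1)^j$. Hence (9) gives $(-1)^jF_{o_1}(r)=-1+O(\eta^2)$, which contradicts (7).

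*Case 3: $r=jk$ for some $j\ge3$.* By (7), $F_{o_1}$ changes by at least $2\kappa$ between times $r-\frac12$ and $r$. At most $7N$ messages enter $o_1$. Each lies in $[-2\eta,2\eta]$ and changes by less than $\eta^5$. So $F_{o_1}$ changes by only $O(\eta^3)$, a contradiction.

These cases cover all sweeps. Both conclusions therefore hold with probability at least $1/16-o(1)$, which exceeds $1/17$ for large $N$. $\square$
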